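# With three or more classes, rankings determine probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the ROC curve (AUC) ignores increasing transformations of the scores, so a ranker is usually turned into a probability estimator by isotonic regression on labelled data. We show that with three or more classes this step can be removed. Under a density condition, the one-versus-one AUC regret of every model is equivalent to its squared error after temperature scaling with biases. The constants do not depend on the number of classes. Adding the one-versus-rest AUCs identifies the probabilities with no post-processing, provided only that the true probability vector has a density. We also give a convex program that calibrates separately trained rankers from unlabelled data, with optimal dependence on their regret. Finally, we characterize the distributions on which an AUC-based loss can identify probabilities: they are those whose true probability vectors do not lie on a line.

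## 1. Introduction

Many applications need the probability of each class, while the available models were trained or selected for how well they rank. Menon et al. (2012) studied this gap for binary labels. They observed that a Bayes-optimal ranker that is also calibrated must output the true probabilities. They therefore proposed to optimize a ranking loss and then apply isotonic regression. With two classes the second stage cannot be dropped, because the ranking leaves an entire monotone function undetermined.

We ask how much of that freedom survives with more classes. The scores of the different binary subproblems are then linked: the log-odds of class 1 against class 3 is the sum of those of 1 against 2 and 2 against 3. We prove that this removes almost all of the freedom, and does so stably. None of our results assumes a correctly specified model class.

**Temperature scaling is enough** (Theorem 1). Suppose the true probabilities of each three-class subproblem have a density bounded above and below. Then three quantities agree up to constant factors for every model: its one-versus-one AUC regret, its error after the best isotonic fit for each pair of classes, and its error after the best temperature and biases. The factors do not depend on the number of classes.

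**AUC is strictly proper** (Theorem 2). If the true probability vector has any density, the only model that maximizes both the one-versus-one and one-versus-rest AUCs is the true one. With density bounds, the total regret is equivalent to the squared error of the raw model.

**Calibration needs no labels** (Theorem 3). With density bounds, a convex program converts one-versus-rest rankers of regret $\epsilon$ into probabilities of squared error $O(\epsilon^{2/3})$, using only unlabelled data. The exponent is optimal. With $n$ labelled examples the error is $O(\epsilon+1/n)$, whereas the binary rate is $n^{-2/3}$ even when $\epsilon=0$.

**The only obstruction is a line** (Theorem 4). For a larger family of AUCs, a linear regret bound holds on every distribution whose true probability vectors are not collinear. In the collinear case, which includes all binary problems, identification is impossible.

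Section 2 defines the error measures and Section 3 reviews existing approaches. Section 4 proves the first three theorems, and Section 5 proves the fourth.

We use the following notation. Examples $x$ have law $P$ and labels $y\in\{1,\dots,K\}$. The vector $\eta(x)$ has entries $\Pr[y=k\mid x]$, and $\pi=\mathbb E\eta$ has positive entries. A model is any measurable map $z:\mathcal X\to\mathbb R^K$, with predictions $p=\operatorname{softmax}(z)$. We write $z_{ij}=z_i-z_j$ and $q_{ij}=\eta_i/(\eta_i+\eta_j)$, and $\sigma$ is the sigmoid. A primed random variable is an independent copy, and $F_s$ is the distribution function of $s$. Constants $C,c>0$ may change between lines. "Small" means below a threshold with the same dependence as these constants.

## 2. Background and motivation

**Definition 1.** *In a binary problem with conditional probability $q(x)$, the AUC of a score $s$ is the probability that a random positive example outscores a random negative one, with ties counted as $1/2$. The regret of $s$ is $\operatorname{reg}(s)=\mathrm{AUC}(q)-\mathrm{AUC}(s)$.*

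Conditioning on $y\in S$ gives a *subproblem*. Its examples have law $dP_S\propto(\sum_{k\in S}\eta_k)\,dP$, and its probabilities are the renormalized $\eta_k$, $k\in S$. Let $\operatorname{reg}_{ij}$ and $\mathbb E_{ij}$ refer to the subproblem $\{i,j\}$, and let $\operatorname{reg}_k$ refer to class $k$ against the rest. The one-versus-one and one-versus-rest regrets are

$$\mathcal R(z)=\sum_{i<j}\operatorname{reg}_{ij}(z_{ij}),\qquad \mathcal R^{\rm rest}(z)=\sum_k\operatorname{reg}_k(p_k).$$

Thus the pair $\{i,j\}$ is ranked by $p_i/(p_i+p_j)$. The variant of Hand and Till (2001) uses $p_i$ instead.

We measure the error of the raw model, the error after temperature scaling with biases, and the error after ideal pairwise isotonic regression by

$$\mathcal E(z)=\sum_{i<j}\mathbb E_{ij}\big(\sigma(z_{ij})-q_{ij}\big)^2,\qquad \mathcal T(z)=\inf_{a>0,\;b\in\mathbb R^K}\mathcal E(az+b),$$

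$$\mathcal I(z)=\sum_{i<j}\ \inf_{f\text{ nondecreasing}}\mathbb E_{ij}\big(f(z_{ij})-q_{ij}\big)^2.$$

Pairwise errors control the whole probability vector. Put $d_{ij}=\sigma(z_{ij})-q_{ij}$. Then $p_i-\eta_i=\sum_{j\ne i}(p_i+p_j)(\eta_i+\eta_j)d_{ij}$, so $\|p-\eta\|_1\le2\max_i\sum_{j\ne i}(\eta_i+\eta_j)|d_{ij}|$. By Cauchy–Schwarz,

$$\mathbb E\|p-\eta\|_1^2\le 8K\max_k\pi_k\cdot\mathcal E(z).\tag{1}$$

**Definition 2.** *A problem is $M$-spread if $\eta(x)$ has a density between $1/M$ and $M$ relative to the uniform distribution on the simplex.*

Under the uniform distribution, a renormalized subvector is uniform and independent of the sum by which it was divided. Hence every subproblem of an $M$-spread problem is $M^2$-spread. In an $M$-spread problem we also have $\pi_i\le M^2\pi_j$.

It is convenient to work with the *discordance* of two random variables,

$$D(s,t)=\mathbb E\big[\,|t-t'|\,\mathbf 1\{(t-t')(s-s')\le0\}\big].$$

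The following estimates are of a standard kind (Clémençon et al., 2008; Agarwal, 2014).

**Lemma 1.** *In a binary problem with base rate $\bar q$,*
$$D(s,q)\le4\bar q(1-\bar q)\operatorname{reg}(s)\le2D(s,q).$$
*If $t$ has density at most $B$ and $f$ is nondecreasing, then*
$$\mathbb E\big(F_s(s)-F_t(t)\big)^2\le4B\,D(s,t),\qquad D(s,t)\le8B\,\mathbb E\big(f(s)-t\big)^2.$$

*Proof.* Symmetrizing the definition of AUC gives
$$4\bar q(1-\bar q)\operatorname{reg}(s)=\mathbb E\big[|q-q'|-(q-q')\operatorname{sign}(s-s')\big],\tag{2}$$
which proves the first claim.

Given $(s,t)$, let $m$ be the conditional probability that $(t-t')(s-s')\le0$. Then $|F_s(s)-F_t(t)|\le m$. The conditional contribution to $D$ is at least $\int_0^\infty(m-2Bu)_+\,du=m^2/(4B)$. This proves the second claim.

Finally, let $e=|f(s)-t|$. A discordant pair has $|t-t'|\le2\max(e,e')$. Therefore $D\le2\mathbb E[|t-t'|\mathbf 1\{|t-t'|\le2e\}]\le8B\,\mathbb Ee^2$. □

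We often *reweight* $P$, meaning that we multiply it by a nonnegative function of $\eta(x)$. Weights bounded by $B$ increase $D$ by a factor of at most $B^2$. Applying a strictly increasing $B$-Lipschitz map to $t$ increases $D$ by a factor of at most $B$. Applying a strictly increasing map to $s$, or negating both arguments, leaves $D$ unchanged.

## 3. Existing routes from scores to probabilities

### 3.1. Nonparametric post-processing

Zadrozny and Elkan (2002) apply isotonic regression to each binary subproblem and then combine the results. Menon et al. (2012) argue that a ranker is the right input to this procedure. Narasimhan and Agarwal (2013) bound the resulting binary error by a multiple of the square root of the AUC regret, plus a sampling term. All of these methods learn the link function from labels. For a binary problem this costs squared error of order $n^{-2/3}$, even with a perfect ranker and a bi-Lipschitz link, by the usual lower bound for Lipschitz regression (Tsybakov, 2009).

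### 3.2. Parametric post-processing

Temperature scaling replaces $z$ by $az$. Guo et al. (2017) found that it often outperforms isotonic regression on multiclass problems. Alexandari et al. (2020) use the version $az+b$ that we study. Existing theory includes conditions for optimality in particular generative models (Berta et al., 2025) and a characterization among linear maps that preserve the predicted class (Mattei & Loureiro, 2026).

### 3.3. Possible obstructions

**Invariance.** The regret $\mathcal R$ is unchanged by $z\mapsto az+b$. The regret $\mathcal R^{\rm rest}$ is unchanged by mixing $p$ with a fixed vector. Neither can identify $\eta$ alone.

**Thin support.** Suppose $\eta(x)$ lies on a curve along which every $q_{ij}$ is strictly monotone. Any increasing reparametrization of the curve then has $\mathcal R=0$. Some assumption on the distribution is therefore necessary.

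## 4. Extracting probabilities from several rankings

### 4.1. Three rankings determine a scale

For an event $A$, write $\|V\|_A^2=\mathbb E[\min(1,\|V\|_2^2)\mathbf 1_A]$. This truncated norm satisfies the triangle inequality. For $h\ge0$ on $\mathbb R$, let $h^*(u)=\sup_{t>0}\frac1{2t}\int_{u-t}^{u+t}h$. The Hardy–Littlewood inequality states that $\|h^*\|_2\le C\|h\|_2$ for an absolute constant $C$.

**Lemma 2.** *Let $d\ge3$, let $I$ be a bounded open interval, and let $u$ be uniform on $\Omega=\{u\in I^d:\sum_ju_j=s\}$. Suppose its one-dimensional marginal densities are bounded below on $I$. For any $g_1,\dots,g_d\in L^2(I)$ there are $\alpha,\beta_1,\dots,\beta_d$ with $\alpha s+\sum_j\beta_j=0$ and*
$$\sum_j\int_I\big(g_j(t)-\alpha t-\beta_j\big)^2dt\le C_\Omega\,\mathbb E\Big(\sum_jg_j(u_j)\Big)^2.$$

*Proof.* Give each $g_j$ the $L^2$ norm of its marginal, which is equivalent to that of $L^2(I)$. Define $Ag=\sum_jg_j(u_j)$. The diagonal blocks of $A^*A$ are identities. The other blocks are integral operators with bounded kernels, since the two-dimensional marginal densities are bounded. So $A^*A$ is the identity plus a compact operator, and $A$ is bounded below on the orthogonal complement of its kernel.

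Suppose $Ag=0$. Differentiate, in the sense of distributions, along $\mathbf e_j-\mathbf e_k$ and then along $\mathbf e_j-\mathbf e_l$, for distinct $j,k,l$. The second derivative of $g_j$ vanishes, so $g_j$ is affine. The first differentiation shows that the slopes agree. The kernel therefore consists of the tuples $(\alpha t+\beta_j)_j$ in the statement. □

**Lemma 3.** *Let $U$ be bounded on an event $A$. Suppose that $A\cap\{U\le u_1\}$ and $A\cap\{U\ge u_2\}$ have probability at least $c_0>0$, where $u_1<u_2$. If $\|W-U\|_A\le\delta$ and $\|\alpha W+\beta-U\|_A\le\delta$ with $\delta$ small, then*
$$|\alpha-1|+|\beta|\le C\delta.$$
*The constant depends only on $c_0$, $u_2-u_1$ and the bound on $U$.*

*Proof.* By Markov's inequality, each of the two events contains an outcome at which both errors are at most $C\delta$. So the affine function $(\alpha-1)w+\beta$ is $O(\delta)$ at two bounded, separated values of $w$. □

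Since the derivative of $\sigma$ decays exponentially, we also have
$$\sup_w|\sigma(\alpha w+\beta)-\sigma(w)|\le C(|\alpha-1|+|\beta|).\tag{3}$$

The next result is the main technical step. Let $H_r$ be the hexagon $\{u\in\mathbb R^3:\sum_ju_j=0,\ \max_j|u_j|<r\}$. The vector $Z$ below need not be bounded, and need not be a function of $U$.

**Proposition 1.** *Let $U$ be uniform on $H_2$, and let $Z$ be any random vector in $\mathbb R^3$ with $\sum_jZ_j=0$. There are $a>0$ and $b\in\mathbb R^3$ with $\sum_jb_j=0$ such that*
$$\|aZ+b-U\|_{\{U\in H_1\}}^2\le C\sum_{j=1}^3D(Z_j,U_j),$$
*where $C$ is an absolute constant.*

*Proof.* Let $\delta^2$ be the sum on the right. We may assume that $\delta$ is small. The marginal densities of $U$ are bounded above and below on $(-2,2)$. Using quantile functions, define
$$f_j=F_{Z_j}^{-1}\circ F_{U_j},\qquad e=\max_j\big|F_{U_j}^{-1}(F_{Z_j}(Z_j))-U_j\big|.$$
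Each $f_j$ is finite and nondecreasing on $(-2,2)$. Lemma 1 gives $\mathbb Ee^2\le C\delta^2$. Whenever $t>e$ and $U_j\pm t\in(-2,2)$,
$$f_j(U_j-t)\le Z_j<f_j(U_j+t).\tag{4}$$
Put $L=\max_k\big(f_k(\tfrac12)-f_k(-\tfrac12)\big)$. Some outcome has $|U_1|<\frac14$ and $e<\frac14$, so $L>0$ by (4). Let $h_j(u)=\mathbb E[e\mid U_j=u]$, extended by zero, and let $t_0=1/100$.

**The links are Lipschitz above the scale of the error.** We claim that for $|u|\le1$,
$$f_j(u+t)-f_j(u-t)\le80Lt\tag{5}$$
if $C_0h_j^*(u)<t\le t_0$, and also if $t=t_0$. Here $C_0$ is an absolute constant.

Let $k,l$ be the other two indices. Put $N=\lfloor1/(20t)\rfloor\ge1/(40t)$ and $v_n=-\frac12+20tn$. For $0\le n<N$, consider the two boxes
$$[u+2t,u+3t]\times[v_n+t,v_n+2t],\qquad[u-3t,u-2t]\times[v_n+18t,v_n+19t]$$
in the coordinates $(U_j,U_k)$. Call $n$ *good* if each box contains an outcome with $e<t$.

For good $n$, let $\omega_1,\omega_2$ be such outcomes in the first and second box. Then $U_l(\omega_2)\le U_l(\omega_1)-10t$, so (4) gives $Z_l(\omega_2)<Z_l(\omega_1)$. The coordinates of $Z$ sum to zero, so
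$$Z_j(\omega_1)-Z_j(\omega_2)<Z_k(\omega_2)-Z_k(\omega_1).$$
Applying (4) to all four terms yields
$$f_j(u+t)-f_j(u-t)\le f_k(v_{n+1})-f_k(v_n).$$

Each bad $n$ contributes at least $ct^3$ to $\mathbb E[e\,\mathbf 1\{|U_j-u|\le3t\}]$. This expectation is at most $C\min(th_j^*(u),\delta)$. In either case of the claim, at most $N/2$ indices are therefore bad. Summing the last display over the good indices, whose right sides total at most $L$, proves (5).

**The links nearly solve a linear equation.** Let $\tau=e+C_0\sum_jh_j^*(U_j)$. The maximal inequality gives $\mathbb E\tau^2\le C\delta^2$. If $U\in H_1$ and $\tau<t_0$, then letting $t\downarrow\tau$ in (4) and (5) gives
$$|Z_j-f_j(U_j)|\le80L\tau.\tag{6}$$
Hence $|\sum_jf_j(U_j)|\le240L\tau$ on this event, which is nonempty.

By (5) at $t=t_0$, each $f_j$ varies by at most $CL$ on $[-1,1]$. It follows that $|\sum_jf_j(u_j)|\le CL$ throughout $H_1$. Thus $|\sum_jf_j(U_j)|\le CL\tau$ whenever $U\in H_1$, including when $\tau\ge t_0$. Lemma 2 now provides $\alpha$ and $\beta$, with $\sum_j\beta_j=0$, such that
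$$\int_{-1}^1\big(f_j(t)-\alpha t-\beta_j\big)^2dt\le CL^2\delta^2.\tag{7}$$

**The slope does not degenerate.** For the index $k$ attaining $L$, monotonicity and (7) give
$$L\le2\int_{1/2}^1f_k-2\int_{-1}^{-1/2}f_k\le\tfrac32\alpha+CL\delta.$$
So $\alpha\ge L/2$. Take $a=1/\alpha$ and $b=-\beta/\alpha$. The result follows from (6), (7) and $\Pr[\tau\ge t_0]\le C\delta^2$. □

### 4.2. One-versus-one ranking and temperature scaling

**Theorem 1.** *Let $K\ge3$.*

*(a) If every three-class subproblem is $M$-spread, then every model $z$ satisfies*
$$\mathcal I(z)\le\mathcal T(z)\le C\,\mathcal R(z)\le C^2\,\mathcal I(z)$$
*and*
$$\inf_{a>0,\,b}\mathbb E\|\operatorname{softmax}(az+b)-\eta\|_1^2\le C\,\mathcal R(z).$$
*The constant depends only on $M$.*

*(b) If the probability vector of every three-class subproblem has an almost everywhere positive density, then $\mathcal R(z^n)\to0$ implies $\mathcal T(z^n)\to0$.*

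Part (b) covers, for example, Gaussian classes with a common nonsingular covariance and no three collinear means.

*Proof.* In (a), $\mathcal I\le\mathcal T$ is immediate, and $\mathcal R\le C\mathcal I$ follows from Lemma 1. Once $\mathcal T\le C\mathcal R$ is known, the last bound follows from (1) and $\max_k\pi_k\le M^2/K$. We first prove $\mathcal T\le C\mathcal R$ for $K=3$.

**The interior of the triangle.** Put
$$U=(\sigma^{-1}(q_{12}),\sigma^{-1}(q_{23}),\sigma^{-1}(q_{31})),\qquad Z=(z_{12},z_{23},z_{31}).$$
The map $\eta\mapsto U$ is a diffeomorphism from the open triangle onto the zero-sum plane. Given $\Lambda\ge1$, reweight $P$ so that $U/\Lambda$ is uniform on $H_2$. On its support, this measure is within a factor $C_\Lambda$ of $P$ and of each $P_{ij}$.

Any zero-sum vector in $\mathbb R^3$ has the form $(b_1-b_2,b_2-b_3,b_3-b_1)$. So Lemma 1 and Proposition 1 give $a>0$ and $b$ for which the estimates $\hat q_{ij}=\sigma(az_{ij}+b_i-b_j)$ and errors $e_{ij}=|\hat q_{ij}-q_{ij}|$ satisfy
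$$\mathbb E\big[e_{ij}^2\,\mathbf 1\{U\in H_\Lambda\}\big]\le C_\Lambda\mathcal R.\tag{8}$$

**The boundary.** We show that one fixed $\Lambda$ suffices. Let $\theta\le1/6$ be an absolute constant chosen below. For each ordered pair $(i,j)$ with third class $k$, define two reweightings of $P$:

- under $\mu_{ij}$, the variables $q_{ij}$ and $q_{kj}$ are independent and uniform on $(0,\theta^2)$ and $(\theta,2\theta)$;
- under $\mu_{ij}^0$, the variables $q_{ij}$ and $\eta_k$ are independent and uniform on $(\theta^2,1-\theta^2)$ and $(\frac13,\frac23)$.

Both give $\eta$ a bounded density, and under both the sum of any two coordinates is bounded below. So both are at most $C_\theta P_S$ for every pair $S$. Choose $\Lambda$ so that $U\in H_\Lambda$ under every $\mu_{ij}^0$, and fix $a,b$ as in (8). Set
$$\nu_{ij}=\theta^2\mu_{ij}+\theta^2\mu_{ji}+(1-2\theta^2)\mu_{ij}^0,\qquad J=\max_{i\ne j}\mathbb E_{\nu_{ij}}e_{ij}^2\le1.$$
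Under $\nu_{ij}$, the variable $q_{ij}$ is uniform on $(0,1)$.

We claim that if $\mu\le C_\theta P_{ij}$ is a probability measure under which $q_{ij}$ has density at most $B$, then
$$\mathbb E_\mu e_{ij}^2\le C_\theta\mathcal R+C_1BJ,\tag{9}$$
with $C_1$ absolute. To see this, drop the indices. Let $h(t)=\mathbb E_\nu[e\mid q=t]$, and let
$$d(x)=\mathbb E_{x'\sim\nu}\big[|q-q'|\,\mathbf 1\{(q-q')(\hat q-\hat q')\le0\}\big].$$
Fix $x$ and suppose $\hat q=q+e$; the other case is symmetric. The points $x'$ with $q'\in[q+e/3,q+2e/3]$ have $\nu$-mass $e/3$. Those with $e'\le e/3$ are discordant with $x$. If they make up half of this mass, then $d(x)\ge e^2/18$. Otherwise $h^*(q)\ge e/36$. Hence
$$e^2\le18\,d(x)+36^2h^*(q)^2.$$
Integrating against $\mu$ and using the maximal inequality proves (9).

Now work under $\mu_{ij}$. Odds multiply, so $q_{ij}=\Phi(q_{ik},q_{kj})$ and $\hat q_{ij}=\Phi(\hat q_{ik},\hat q_{kj})$, where
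$$\Phi(v,w)=\frac{vw}{vw+(1-v)(1-w)}.$$
The true arguments are at most $1/3$, and $\Phi$ is Lipschitz on $[0,\frac12]^2$. If an estimated argument exceeds $1/2$, its error is at least $1/6$. Thus $e_{ij}\le C(e_{ik}+e_{kj})$ with $C$ absolute.

The density of $q_{kj}$ is $1/\theta$. At fixed $q_{kj}$ we have $\partial q_{ik}/\partial q_{ij}\ge1/(6\theta)$, so the density of $q_{ik}$ is at most $6/\theta$. By (9),
$$\mathbb E_{\mu_{ij}}e_{ij}^2\le C_\theta\mathcal R+C_2J/\theta,$$
with $C_2$ absolute. The part $\mu_{ij}^0$ is controlled by (8). Together these give $J\le C_\theta\mathcal R+2C_2\theta J$. Choosing $\theta\le1/(4C_2)$ yields $J\le C\mathcal R$. Applying (9) with $\mu=P_{ij}$ completes the case $K=3$.

**More classes.** For each triple $S$, take logits $a_S(z_i+c_i^S)$, $i\in S$, whose error $t_S$ on the subproblem is arbitrarily close to optimal. Normalize $c_1^S=0$ when $1\in S$.

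Suppose that $S$ and $\tilde S$ share a pair $\{1,i\}$, and that $t_S,t_{\tilde S}\le\delta^2$ with $\delta$ small. Apply Lemma 3 under $P_{1i}$, with $U=\sigma^{-1}(q_{i1})$ and $A=\{0.2\le q_{i1}\le0.8\}$. On $A$, the truncated logit error is at most a constant times the probability error. We obtain
$$|a_{\tilde S}/a_S-1|+a_{\tilde S}\,|c_i^{\tilde S}-c_i^S|\le C\delta.\tag{10}$$

Let $S_i=\{1,2,i\}$ for $i\ge3$, and let $S_1=S_2=S_3$. Define global logits $a(z_i+c_i)$ by $a=a_{S_3}$ and $c_i=c_i^{S_i}$. For $i<j$, let $S_{ij}=\{1,i,j\}$ if $i>1$, and let $S_{1j}=S_j$. Put
$$\delta_{ij}^2=t_{S_3}+t_{S_i}+t_{S_j}+t_{S_{ij}}.$$
The triple $S_j$ shares $\{1,2\}$ with $S_3$ and $\{1,j\}$ with $S_{ij}$. The same holds with $i$ in place of $j$ if $i>1$.

If $\delta_{ij}$ is small, (10) shows that the global logit difference for $\{i,j\}$ is $\alpha W+\beta$, where $W$ is the difference fitted on $S_{ij}$ and $|\alpha-1|+|\beta|\le C\delta_{ij}$. By (3), the global squared error on this pair is at most $C\delta_{ij}^2$. If $\delta_{ij}$ is not small, that bound is trivial.

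Averaging this construction over all numberings of the classes gives
$$\mathcal T(z)\le C\binom K2\operatorname*{avg}_S t_S.\tag{11}$$
The average regret of a triple is $3\mathcal R/\binom K2$. The three-class bound therefore gives $\mathcal T\le C\mathcal R$, which proves (a).

**Part (b).** For $K=3$, the reweighted measure used for (8) is still equivalent to $P$ on its support. The integrands defining its discordances are bounded and tend to zero in probability. So Proposition 1 gives parameters for which $e_{ij}\to0$ in probability on $\{U\in H_\Lambda\}$. Letting $\Lambda\to\infty$ shows that $\mathcal T\to0$.

The proof of (11) needs only that $P_{ij}[0.2\le q_{ij}\le0.3]>0$ for all ordered pairs, with a constant depending on these probabilities. This settles $K>3$. □

### 4.3. Ranking without post-processing

The one-versus-rest rankings determine the remaining temperature and biases.

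**Theorem 2.** *Let $K\ge3$.*

*(a) Suppose $\eta(x)$ has a density on the simplex. Along any sequence of models with $\mathcal R+\mathcal R^{\rm rest}\to0$, we have $\mathbb E\|p-\eta\|_1\to0$. In particular, a model maximizes all these AUCs if and only if $p=\eta$ almost surely.*

*(b) If the problem is $M$-spread, every model satisfies*
$$c\,\mathcal E(z)\le\mathcal R(z)+\mathcal R^{\rm rest}(z)\le C\,\mathcal E(z),$$
*with constants depending only on $K$ and $M$.*

Part (a) needs no continuity, lower bound or connectedness of the support.

*Proof.* Normalize $z=\log p$. For $a>0$ and $\beta\in\mathbb R^K$, define
$$\Psi_{a,\beta}(v)=a\log\sum_i\exp\big((v_i-\beta_i)/a\big).$$
This function is 1-Lipschitz in the maximum norm, and $\Psi_{a,\beta}(az+\beta)=0$.

**The model is locally affine.** Let $\eta^0$ be an interior Lebesgue point of the density, at which the density is positive. Take radii $r\to0$ and corresponding models of total regret $o(r^{2K-1})$. Put
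$$V_i=r^{-1}\log(\eta_i/\eta_i^0),\qquad N_r=\big\{\|\eta-\eta^0\|_2<\tfrac r4\min_i\eta_i^0\big\}.$$
For small $r$, all $|V_i|<1/2$ on $N_r$. Fix $i\ne1$, and let
$$U=(V_1,-V_i,V_i-V_1),\qquad Z=(z_1,-z_i,z_i-z_1).$$

Condition on $\|\eta-\eta^0\|_2<\Lambda r$, for a large fixed $\Lambda$. Then $(\eta-\eta^0)/r$ converges in total variation to the uniform distribution on a ball. Because $K\ge3$, the density $\varrho_r$ of $U$ converges in $L^1$ to a density $\varrho$ that is bounded above and below on $H_2$.

Reweight the conditional law by $\upsilon/\max(\varrho_r,\varrho)$, evaluated at $U$, where $\upsilon$ is the uniform density on $H_2$. The weights are bounded. On $H_2$ they are also bounded below, outside an event of vanishing probability. The resulting density of $U$ is at most $\upsilon$ and has mass $1-o(1)$. Add artificial outcomes with $Z=0$ to make $U$ exactly uniform.

The genuine part of this measure is at most $Cr^{1-K}$ times each of $P$ and $P_{1i}$. On it, the coordinates of $U$ are monotone $C/r$-Lipschitz functions of $\eta_1$, $\eta_i$ and $q_{i1}$. So the three discordances total at most
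$$Cr^{1-2K}(\mathcal R+\mathcal R^{\rm rest})+o(1)=o(1).$$
By Proposition 1, affine functions of $z_1$ and $z_i$ with a common slope $a_i>0$ approximate $V_1$ and $V_i$ in probability given $N_r$. Lemma 3, applied to $V_1$, gives $a_2/a_i\to1$. With $a=a_2$ and a suitable $\beta$, we conclude that
$$az+\beta-V\to0\quad\text{in probability given }N_r.\tag{12}$$

**Normalization identifies the model.** Given $N_r$, the law of $V$ converges to the uniform distribution on a centred ellipsoid $\mathcal B$ in the hyperplane $\langle\eta^0,v\rangle=0$. By (12) and the Lipschitz property, $\Psi_{a,\beta}\to0$ on $\mathcal B$. Writing $w=\operatorname{softmax}(-\beta/a)$ and subtracting the value at zero,
$$a\log\sum_iw_i\exp(v_i/a)\to0\qquad(v\in\mathcal B).$$

Pass to a subsequence along which $w$ converges and $a$ converges in $[0,\infty]$.

- The limit of $a$ is not zero. Otherwise, choose $i$ with $\lim w_i>0$ and $v$ with $v_i>0$. The expression then has lower limit at least $v_i$.
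- The limit of $a$ is not finite and positive. Otherwise, using $v$ and $-v$ gives $\sum_iw_i\cosh(v_i/a)=1$ in the limit. This fails when $v$ has no zero coordinate.

So $a\to\infty$. The limit of $w$ is then orthogonal to $\mathcal B$, and hence equals $\eta^0$. Since $p_i\propto w_i\exp((az_i+\beta_i)/a)$, equation (12) shows that $p\to\eta^0$ in probability given $N_r$.

Now take any sequence of models with regret tending to zero. A diagonal argument shows that at every such $\eta^0$,
$$\lim_{r\to0}\limsup_{n\to\infty}\mathbb E\big[\|p^n-\eta\|_1\mid N_r\big]=0.$$
These points carry all the probability. Given $\kappa>0$, the Vitali covering theorem gives finitely many disjoint balls that cover probability at least $1-\kappa$ and on each of which the upper limit is below $\kappa$. Thus $\limsup_n\mathbb E\|p^n-\eta\|_1\le3\kappa$. This proves (a).

**Part (b).** The upper bound follows from Lemma 1 and (1). For the lower bound, reweight so that $\eta$ is uniform. This changes all quantities by bounded factors. Let $\delta^2=\mathcal R+\mathcal R^{\rm rest}$. We may assume that $\delta$ is small and, by (a), positive.

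Repeat the first step at the centre of the simplex, with a fixed small $r$ and $N=N_r$. The density of $U$ is now bounded above and below on $H_2$, so we can reweight it to be exactly uniform. Proposition 1 and Lemma 3 give (12) with error $C\delta$. After rescaling and shifting the parameters,
$$\|az+\beta-\log\eta\|_N\le C\delta,\qquad\text{so}\qquad\|\Psi_{a,\beta}(\log\eta)\|_N\le C\delta.\tag{13}$$

The proof of (a) uses only the law of $\eta$. So $\|z-\log\eta\|_N\to0$ uniformly over problems and models as $\delta\to0$. By Lemma 3, $(a,\beta)$ is as close to $(1,0)$ as we wish.

At $(1,0)$, the function $\Psi_{a,\beta}(\log\eta)$ vanishes. Its partial derivatives in the parameters are
$$-\sum_i\eta_i\log\eta_i,\quad-\eta_1,\quad\dots,\quad-\eta_K.$$
These functions are linearly independent on $N$. Taylor's theorem and (13) give $|a-1|+\|\beta\|_2\le C\delta$, and therefore $\|z-\log\eta\|_N\le C\delta$.

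Theorem 1 provides $\tilde a,\tilde b$ with $\mathcal E(\tilde az+\tilde b)\le C\delta^2$. Lemma 3 on $N$, with $W=z_{ij}$, gives $|\tilde a-1|+|\tilde b_i-\tilde b_j|\le C\delta$. By (3), $\mathcal E(z)\le C\delta^2$. □

### 4.4. Our proposal: isotonic regression without labels

Suppose the problem is $M$-spread and we are given one ranker $s_k$ for each class. Their scores may be on unrelated scales. We fit all the links at once by asking that the outputs sum to one.

Draw $m$ unlabelled examples $x_1,\dots,x_m$. Let $\hat r_k(x)$ be the fraction of them with $s_k(x_l)\le s_k(x)$. Put $\kappa=4^{1-K}/(2M)$ and $L=M^2/\kappa$. Let $\mathcal G$ be the set of $K$-tuples of nondecreasing $L$-Lipschitz functions on $[0,1]$ that vanish at zero. To exclude the extreme upper ranks, let $w(r)$ be $(1-\kappa-\max_kr_k)/\kappa$, clipped to $[0,1]$. We solve

$$\hat G\in\operatorname*{argmin}_{G\in\mathcal G}\ \sum_{l=1}^m w(\hat r(x_l))^2\Big(\sum_kG_k(\hat r_k(x_l))-1\Big)^2.\tag{14}$$

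Only the values of $G_k$ at multiples of $1/m$ matter, so this is a convex quadratic program in $Km$ variables. The prediction $\hat p(x)$ has coordinates $\hat G_k(\hat r_k(x))$, except that the largest is replaced by one minus the sum of the others.

If $n$ further labelled examples are available, we regress $\mathbf e_y$ on $a\hat p+b$. We clip the least-squares slope $a$ to $[0,2]$ and choose $b$ to match the sample means. Call the result $\check p$. Projecting either prediction onto the simplex can only reduce its error.

**Theorem 3.** *Let $K\ge3$, let the problem be $M$-spread, and suppose $\sum_k\operatorname{reg}_k(s_k)\le\epsilon$. With expectations over the samples and a new example,*
$$\mathbb E\|\hat p-\eta\|_2^2\le C\Big(\epsilon+\frac1m\Big)^{2/3},\qquad\mathbb E\|\check p-\eta\|_2^2\le C\Big(\epsilon+\frac1m+\frac1n\Big).$$
*For $M\ge4/3$ and small $\epsilon$, every procedure that uses no labels has worst-case error at least $c\,\epsilon^{2/3}$, even if it knows $P$. The constants depend only on $K$ and $M$.*

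Splitting a labelled sample of size $n$ in half therefore gives error $O(\epsilon+1/n)$ with no additional data.

*Proof.* Write $F_k=F_{\eta_k}$, $r_k=F_k(\eta_k)$ and $\Delta=\epsilon+1/m$. Lemma 1 and the variance of an empirical distribution function give $\mathbb E\|\hat r-r\|_2^2\le C\Delta$. This holds both at a new example and at a sample point.

**The empirical residual is small.** If $F_k(t)\le1-\kappa$, then $M(1-t)^{K-1}\ge\kappa$, so the density of $\eta_k$ at $t$ is at least $\kappa/M^2$. Hence the functions $G_k^0(u)=F_k^{-1}(\min(u,1-\kappa))$ are feasible. Their weighted residual at the true ranks is identically zero.

Let $\Omega=\{\eta:0<\eta_k<3/4\text{ for all }k\}$. Since $F_k(3/4)\le1-2\kappa$, we have $w(r)=1$ on $\Omega$. Define
$$v_G=\mathbf 1_\Omega\Big(\sum_kG_k(r_k)-1\Big),\qquad\rho_G^2=\mathbb E_xv_G^2,$$
and let $\|\cdot\|_m$ be the empirical $L^2$ norm. Weighted residuals are $C$-Lipschitz in the ranks, uniformly over $\mathcal G$. Comparing $\hat G$ with $G^0$ in (14) therefore gives $\mathbb E\|v_{\hat G}\|_m^2\le C\Delta$.

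**A small residual forces nearly affine links.** Apply Lemma 2 on $\Omega$ to the functions $G_k(F_k(t))-t$. For $0\le t\le3/4$ it gives
$$G_k(F_k(t))=(1+\alpha)t+\beta_k+h_k(t),\qquad\alpha+\sum_k\beta_k=0,\qquad\|h_k\|_2\le C\rho_G.$$
The left side is bounded and $C$-Lipschitz. So $\alpha$ is bounded and $h_k$ is $C$-Lipschitz, which implies $\|h_k\|_\infty\le C\rho_G^{2/3}$. Evaluating at $t=0$, and summing over $k$, we get
$$|\alpha|+\|\beta\|_2\le C\rho_G^{2/3},\qquad\|v_G\|_\infty\le C\rho_G^{2/3}.\tag{15}$$

**The population residual is small.** The class $\mathcal G$ has a uniform $m^{-1/2}$-net of size $\exp(C\sqrt m)$. For a net element with $\rho_G\ge m^{-1/2}$, the multiplicative Chernoff bound and (15) give
$$\Pr\big[\|v_G\|_m^2<\rho_G^2/2\big]\le\exp\Big(-\frac{m\rho_G^2}{8\|v_G\|_\infty^2}\Big)\le\exp(-cm^{2/3}).$$
So, except with probability $C/m$, every $G\in\mathcal G$ satisfies $\rho_G\le\sqrt2\|v_G\|_m+Cm^{-1/2}$. Writing $\rho=\rho_{\hat G}$, we conclude that $\mathbb E\rho^2\le C\Delta$.

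**Prediction.** Take $\alpha,\beta,h$ for $\hat G$, and put $\tilde\eta=(1+\alpha)\eta+\beta$. Its coordinates sum to one. If $\eta_k<3/4$, then
$$|\hat G_k(\hat r_k)-\tilde\eta_k|\le L|\hat r_k-r_k|+|h_k(\eta_k)|.$$
At most one class has $\eta_k\ge3/4$, and the others then have probability at most $1/4$. By monotonicity, that class is the coordinate we replace, unless $\rho+\|\hat r-r\|_2\ge c$. All predictions are bounded, so
$$\mathbb E_x\|\hat p-\tilde\eta\|_2^2\le C\xi^2,\qquad\text{where }\xi^2=\rho^2+\mathbb E_x\|\hat r-r\|_2^2.$$
We have $\mathbb E\xi^2\le C\Delta$, and $\|\tilde\eta-\eta\|_2\le C\rho^{2/3}$ by (15). Jensen's inequality gives the first bound.

When $\xi$ is small, inverting the affine map shows that $\min_{a,b}\mathbb E_x\|a\hat p+b-\eta\|_2^2\le C\xi^2$. The variance of $\hat p$ is then bounded below, and the minimizing slope is close to one. The fitted coefficients are bounded, and are Lipschitz functions of bounded sample moments near their means. By Chebyshev's inequality their mean squared error is at most $C/n$. The event that $\xi$ is not small has probability at most $C\Delta$. This gives the second bound.

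**Lower bound.** Let $x$ be uniform on the simplex, and let $s_k(x)=x_k$. Compare the two problems
$$\eta(x)=x\qquad\text{and}\qquad\eta(x)=x+\ell(x)(\mathbf e_1-\mathbf e_2),\quad\ell(x)=\min(t,x_1/4,x_2/4).$$
On each chord parallel to $\mathbf e_1-\mathbf e_2$, the second map fixes the endpoints and has slope in $[3/4,5/4]$. Both problems are therefore $4/3$-spread.

The rankers are optimal in the first problem. In the second, $\ell=t$ outside a set of probability $Ct$. Lemma 1, with $f(s)=s\pm t$ for the first two classes, bounds the total regret by $Ct^3$. The two problems supply identical inputs, and their mean squared distance is at least $ct^2$. Taking $t=c\,\epsilon^{1/3}$ proves the claim. □

### 4.5. Comparison to existing results

Proposition 1 of Menon et al. (2012) needs both optimal ranking and calibration. Theorem 2 shows that with three or more classes the second hypothesis follows from the first. Earlier propriety and consistency results for AUC concern recovery of the correct order (Byrne, 2016; Yang et al., 2021). Unlike the characterization of Mattei and Loureiro (2026), Theorem 1 concerns arbitrary models and approximate optimality. Kong et al. (2026) also post-process without labels, but they require a calibrated reference model.

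The zero-error principle behind Proposition 1 is classical. It is the uniqueness of additive representations (Debreu, 1960; Luce & Tukey, 1964), which amounts to solving Pexider's equation (Aczél, 1966). Related results for ordinal embedding assume that all comparisons on a finite set are preserved (Kleindessner & von Luxburg, 2014; Ellenberg & Jain, 2019). Here the comparisons may be wrong in an arbitrary pattern, and the bound is linear in their total weight.

The strategy of using a maximal function to reduce a rigidity estimate to a linear one is due to Friesecke et al. (2002). The operator argument in Lemma 2 is standard for additive models (Breiman & Friedman, 1985). Program (14) is a constrained relative of the smallest additive principal component (Donnell et al., 1994).

## 5. Results for arbitrary distributions

The density assumptions can be removed by using more ranking tasks. A *relabelling* is a pair of vectors with $0\le\alpha_k\le\gamma_k\le1$. An example of class $k$ is marked positive with probability $\alpha_k$, marked negative with probability $\gamma_k-\alpha_k$, and otherwise discarded. The model ranks the retained examples by $\langle\alpha,p\rangle/\langle\gamma,p\rangle$. One-versus-one and one-versus-rest tasks are special cases.

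We draw a random relabelling as follows. With probability $1/2$ take $\gamma=\mathbf 1$. Otherwise take $\gamma=\mathbf 1-\mathbf e_k/2$ for a uniformly chosen $k$. Then set $\alpha=\gamma/2+g/4$, with $g$ uniform on the unit sphere. Let $\mathcal R^{\rm all}$ be the expected AUC regret.

Let $\lambda$ be the sum of all but the two largest eigenvalues of $\mathbb E[\eta\eta^\top]$. This is the least mean squared distance from $\eta$ to a two-dimensional subspace. It vanishes exactly when $\eta(x)$ lies almost surely on a line.

**Theorem 4.** *For every distribution and every model,*
$$\lambda\;\mathbb E\|p-\eta\|_1^2\le1300\,K^{5/2}\,\mathcal R^{\rm all}(z).$$
*If $\lambda=0$, some model with $p\ne\eta$ has zero regret under every relabelling.*

*Proof.* Let $W=\eta\eta'^\top-\eta'\eta^\top$ and $\hat W=pp'^\top-p'p^\top$. Apply (2) to the relabelled problem. Its regret is
$$\frac{\mathbb E\big[|\alpha^\top W\gamma|-(\alpha^\top W\gamma)\operatorname{sign}(\alpha^\top\hat W\gamma)\big]}{4\langle\alpha,\pi\rangle\langle\gamma-\alpha,\pi\rangle},\tag{16}$$
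and the denominator is at most one.

Put $v=W\gamma$ and $\hat v=\hat W\gamma$. By antisymmetry, $\alpha^\top W\gamma=\langle g,v\rangle/4$, and likewise for $\hat v$. Let $\phi$ be the angle between $v$ and $\hat v$, taken to be a right angle if either vanishes. The average of the integrand over $g$ is
$$\frac{c_K}4\|v\|_2(1-\cos\phi),\qquad c_K=\mathbb E|g_1|\ge\frac{0.79}{\sqrt K}.$$

Let $Q$ be the orthogonal projection onto a plane containing $p$ and $p'$. This plane contains $\hat v$. Since $\|v\|_2\le2$ and $1-\cos\phi\ge\frac12\sin^2\phi$, the last expression is at least $\frac{c_K}{16}\|(I-Q)v\|_2^2$. Averaging over $\gamma$, and using $\mathbf e_k=2(\mathbf 1-(\mathbf 1-\mathbf e_k/2))$, gives
$$\mathcal R^{\rm all}\ge\frac{c_K}{256K}\,\mathbb E\|(I-Q)W\|_F^2.$$

Let $Q_0$ project onto a plane containing $\eta$ and $\eta'$, and let $A$ be the area of their parallelogram. Then $WW^\top=A^2Q_0$. Both projections have rank two, so
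$$\|(I-Q)W\|_F^2=A^2\|(I-Q_0)Q\|_F^2\ge A^2\frac{\|(I-Q_0)p\|_2^2}{\|p\|_2^2}.$$
The right side is the squared volume spanned by $\eta$, $\eta'$ and $p/\|p\|_2$. It therefore equals
$$\operatorname{dist}(\eta,\mathbb Rp)^2\,\operatorname{dist}\big(\eta',\operatorname{span}(\eta,p)\big)^2.$$
The second factor has mean at least $\lambda$ over $x'$. For the first, every real $t$ satisfies $|1-t|\le\|\eta-tp\|_1$, so $\|\eta-p\|_1\le2\sqrt K\operatorname{dist}(\eta,\mathbb Rp)$. Combining the bounds proves the inequality, since $1024/0.79<1300$.

If $\lambda=0$ and $\eta$ is not constant, take $p=(\eta+\pi)/2$. The point $\pi$ lies on the same line as $\eta$, so $\hat W=W/2$ and (16) vanishes. If $\eta$ is constant, then $W=0$ and every model has zero regret. □

A binary problem always has $\lambda=0$. But two independent binary examples form a four-class problem whose second-moment matrix is the Kronecker square of the original one. This matrix has rank four whenever $\eta$ is not constant. Applying Theorem 4 to the product model shows that binary probabilities, too, are determined by how well they rank pairs of examples.

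## 6. Conclusion and future work

A single ranking leaves a monotone link undetermined. With three or more classes, and sufficiently spread probabilities, the links of different rankings constrain each other. They can then be replaced by a temperature and biases, learned from unlabelled data, or omitted.

Several questions remain. The quantitative bounds in Theorems 1–3 need density bounds that fail for nearly separable classes, and we have not made their constants explicit. The best rate in Theorem 2(a) under only an upper bound on the density is open. Our results also take the ranking regret as given, and do not address the cost of minimizing it.
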